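# Nonlinear Filter of Stochastic Approximation Type with Switching Truncations and the Exact Conditions for its Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reconstructing the state of a nonlinear system from noisy observations is a basic task in control. Convergence theorems for stochastic approximation type filters rest on a Lyapunov function, which for scalar systems amounts to uniform monotonicity of the observation function. We replace it by an observability condition that is necessary for every filter, and construct a filter with randomly varying truncations for which this condition is sufficient. The observation functions are continuous and, if vector valued, have locally bounded oscillation. The noise vanishes on the average. The state sequence lies in a known class that is closed under vanishing perturbations and approximated by countably many known trajectories; this covers the dynamics treated by Yonemochi, Hatanaka, Uosaki and Chen. For scalar observations we also find the exact condition under uncorrelated noise of bounded variance. On compact classes both conditions reduce to distinguishability of pairs of trajectories.

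**Keywords.** Nonlinear filter; Stochastic approximation; Randomly varying truncation; Observability; Necessary and sufficient condition

## 1 Introduction

A controller can seldom measure the state directly and has to infer it from noisy observations. For linear systems with Gaussian noise this is done by the Kalman filter [11]. For nonlinear systems the optimal filter is rarely computable, and simpler recursions are used whose convergence needs a separate study.

One such recursion is the stochastic approximation type filter of Pearson [16] and Wolverton [20], analyzed further in [7], [18]. To weaken the conditions on the observation system, Yonemochi, Hatanaka, Uosaki and Chen [22] equipped it with the randomly varying truncations of Chen and Zhu [3]. Their theorem needs a Lyapunov function. Lyapunov or monotonicity conditions are also kept in the vector and distributed root-tracking schemes [2], [6], in procedures with moving truncation bounds [17], and in the recent recursive estimator of [23].

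Other approaches have different limitations. Incremental input/output-to-state stability characterizes the existence of robustly stable observers [13], but yields convergence when the noise itself tends to zero. The supervisory observers of [4] need persistent excitation. In static regression with Gaussian noise, consistent estimation requires that distinct parameters give outputs differing by infinite energy [21], and this pairwise condition is not sufficient for general uncountable families of signals [15].

This paper determines which continuous observation systems admit a convergent filter, for the state classes of Condition B0 below. Theorem 1 gives the answer for the noise considered in [22], and its hypotheses are implied by those of [22]. Theorem 2 gives the answer for scalar observations in uncorrelated noise. In both cases, stochastic approximation with a new truncation rule converges whenever any filter does. For scalar observations, no growth, smoothness or monotonicity condition is needed.

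## 2 Nonlinear Filter of Stochastic Approximation Type

The system and its observation are

$$x_{n+1}=g_n(x_n)+v_n,\qquad y_n=f_n(x_n)+w_n,\qquad n=1,2,\dots \tag{1}$$

with $x_n\in\mathbb R^d$ and $y_n\in\mathbb R^p$. The continuous functions $g_n,f_n$ are known. The initial state, the disturbances $v_n$ and the noise $w_n$ are unknown. A filter of stochastic approximation type corrects the prediction by the residual:

$$\tilde x_{n+1}=g_n(\hat x_n)+a_nG_n\bigl(y_{n+1}-f_{n+1}(g_n(\hat x_n))\bigr), \tag{2}$$

where $G_n$ is a $d\times p$ matrix. The classical filter takes $\hat x_{n+1}=\tilde x_{n+1}$.

In [22], $d=p=1$ and $G_n=1$. The estimate is returned to one fixed undisturbed trajectory whenever it strays from it by more than a bound, and the bound is then enlarged. The main theorem there gives $\hat x_n-x_n\to0$ under the following conditions.

**A0.** $f_n$ and $g_n$ are continuously differentiable.

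**A1′.** $\sup\{|f_n(x)-f_n(y)|:\ n\ge1,\ |x-y|\le c\}<\infty$ for every $c$.

**A2′.** Some $C^1$ function $V$, vanishing only at $0$ and satisfying a further condition on its levels, has
$$\inf\{(f_n(x)-f_n(y))V'(x-y):\ n\ge1,\ r_1\le|x-y|\le r_2\}>0\qquad(0<r_1<r_2).$$

**A3.** $D_n(x,y)=g_n(x)-g_n(y)-(x-y)$ satisfies $|D_n(x,y)|\le\gamma_n|x-y|$, with $\gamma_n=o(a_n)$ and $\sum\gamma_n<\infty$.

**A4′.** $a_n>0$, $a_n\to0$, $\sum a_n=\infty$.

**A5.** $v_n=o(a_n)$ and $\sum|v_n|<\infty$.

**A6′.** Along every subsequence $\{n_i\}$ on which the error converges,
$$\lim_{T\to0}\frac1T\limsup_{i\to\infty}\max_{n_i\le k\le m(n_i,T)}\Bigl|\sum_{j=n_i}^{k}a_jw_{j+1}\Bigr|=0,$$
where $m(n,T)=\max\{m:\sum_{j=n}^ma_j\le T\}$.

These conditions restrict the observation system severely. Cutting a segment into unit pieces shows that A1′ allows at most linear growth. In A2′, $V'$ has a constant sign $s$ on $(0,\infty)$ and is bounded on $[t,2t]$. Cutting a segment into pieces with lengths in $[t,2t]$ therefore gives $\kappa(t)>0$ such that

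$$s\,(f_n(x)-f_n(y))\ge\kappa(t)\qquad\text{for } x-y\ge t,\ n\ge1. \tag{3}$$

We now remove both restrictions.

## 3 Nonlinear Filter with Switching Truncations

From here on we assume only $0<a_n\le1$ and $\sum a_n=\infty$. Under A4′ this is achieved by changing finitely many gains. For sequences $x=\{x_n\}$ and $u=\{u_n\}$, write $f(x)=\{f_n(x_n)\}$ and

$$\rho(x,u)=\limsup_{n\to\infty}|x_n-u_n|.$$

The size of a sequence $w$ after averaging is measured by

$$(Lw)_1=0,\qquad (Lw)_{n+1}=(1-a_n)(Lw)_n+a_nw_{n+1},\qquad \|w\|=\limsup_{n\to\infty}|(Lw)_n|.$$

The quantity $\|w\|$ obeys the triangle inequality, is at most $\limsup|w_n|$, and equals $|c|$ for a constant sequence $c$. Since $\sum a_n=\infty$, it is unchanged if finitely many terms are altered, or if the recursion is started later from any value.

Our standing conditions are as follows.

**B0.** The state sequence belongs to a known nonempty class $\mathcal X$ with two properties. If $x\in\mathcal X$ and $\rho(x,u)=0$, then $u\in\mathcal X$. There is a known countable family $H$ of sequences such that $\inf_{h\in H}\rho(x,h)=0$ for every $x\in\mathcal X$.

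**B1.** Each $f_n$ is continuous. If $p\ge2$, then for every $x\in\mathcal X$ there is $c>0$ with
$$\sup_n\sup_{|\xi-x_n|\le c}|f_n(\xi)-f_n(x_n)|<\infty.$$

The members of $H$ serve as rough estimates. A truncation will be triggered by a large averaged residual, and it will switch to another rough estimate.

A *tube* is a pair $(h,r)$ with $h\in H$ and rational $r>0$. Fix $\delta_j\downarrow0$. A tube is *admissible at level $j$* if, for every sequence $u$ and every $x'\in\mathcal X$,

$$\rho(u,h)\le r,\quad \|f(u)-f(x')\|\le r\quad\Longrightarrow\quad\rho(x',h)<\delta_j. \tag{4}$$

For each $j$, list the admissible tubes so that each appears infinitely often. These lists depend on the model and the gains, but not on the data.

Let $J_n\uparrow\infty$ be integers. Level $j$ starts with $z=0$ and $\sigma=0$ at the first $n$ with $J_n\ge j$. We omit the index $j$, and let $(h,r)$ be the entry number $\sigma_n$ of its list. The recursion is

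$$\begin{aligned}
u_{n+1}&\in\operatorname*{arg\,min}_{|\xi-h_{n+1}|\le r}\bigl|z_n+a_n(y_{n+1}-f_{n+1}(\xi)-z_n)\bigr|,\\
\tilde z_{n+1}&=z_n+a_n(y_{n+1}-f_{n+1}(u_{n+1})-z_n),\\
z_{n+1}&=\tilde z_{n+1}I_{[|\tilde z_{n+1}|\le r]},\qquad \sigma_{n+1}=\sigma_n+I_{[|\tilde z_{n+1}|>r]}.
\end{aligned} \tag{5}$$

Ties are broken lexicographically. Let $P_n^j$ be the projection onto the closed ball of radius $\delta_j$ centered at $h_n$, where $h$ belongs to the current tube of level $j$. With $\tilde x_n$ from (2) and any $\hat x_1$, the estimate is

$$\hat x_n=P_n^1P_n^2\cdots P_n^{J_n}\,\tilde x_n. \tag{6}$$

Several ingredients have precedents. Running through a list until no refutation occurs is identification by enumeration [8]; see [5] for related arguments in hypothesis testing. The choice of $u_{n+1}$ is in the spirit of Blackwell's approachability rule [1]. Giving priority to coarse balls follows Lepskii [14].

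**Theorem 1.** *Assume B0 and B1. The following statements are equivalent.*

*(a) The system satisfies Condition*

**B2.** *For every $x\in\mathcal X$ and $\delta>0$ there is $\varepsilon>0$ such that, for every sequence $u$ and every $x'\in\mathcal X$,*
$$\rho(u,x)\le\varepsilon,\quad\|f(u)-f(x')\|\le\varepsilon\quad\Longrightarrow\quad\rho(x',x)\le\delta.$$

*(b) The lists are nonempty, and the filter (2), (5), (6) gives $\hat x_n-x_n\to0$ for every $x\in\mathcal X$ and every $w$ with $\|w\|=0$.*

*(c) Some functions $\varphi_n$ give $\varphi_n(y_1,\dots,y_n)-x_n\to0$ for every $x\in\mathcal X$ and every $w$ with $\|w\|=0$.* ⋄

**Remark 1.** The hypotheses of [22] imply B0, B1, B2 and $\|w\|=0$; see Lemmas 1 and 2 and Corollary 1. Besides replacing A2′, Theorem 1 drops differentiability, A1′ for scalar observations, and the requirements $a_n\to0$ and $\gamma_n=o(a_n)$. It weakens A5 to convergence of $\sum v_n$. ⋄

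**Remark 2.** Convergence is due to the truncation rule alone. Thus $G_n$ is arbitrary and may depend on the data, which covers the Kesten type gains [12] proposed in [22]. The price is the preparation of the lists and the running of $J_n$ recursions, where $J_n$ may grow as slowly as desired. No rate is claimed. ⋄

We use four lemmas. The first gives classes satisfying B0. Put $\Phi_{n,m}=g_{n-1}\circ\dots\circ g_m$, with $\Phi_{m,m}$ the identity. Let $H_0$ consist of the sequences $\{\Phi_{n,m}(q)\}_{n\ge m}$ with $m\ge1$ and $q\in\mathbb Q^d$, extended by zero for $n<m$.

**Lemma 1.** *(i) If the maps $\Phi_{n,m}$ have a common Lipschitz constant $\Lambda$, then the $\rho$-closure of $H_0$ satisfies B0. It contains every solution of (1) with $\sum|v_n|<\infty$.*

*(ii) Suppose $|D_n(x,y)|\le\gamma_n|x-y|$ and $\sum\gamma_n<\infty$. Then the class $\mathcal X_0$ of solutions of (1) with $\sum v_n$ convergent satisfies B0 with $H=H_0$. For a suitable $m$, the trajectories $h_n(\theta)=\Phi_{n,m}(\theta)$ satisfy*

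$$\tfrac12|\theta-\theta'|\le|h_n(\theta)-h_n(\theta')|\le2|\theta-\theta'|\qquad(n\ge m), \tag{7}$$

*and $x\in\mathcal X_0$ if and only if $\rho(x,h(\theta))=0$ for some $\theta$.* ⋄

*Proof.* (i) The closure satisfies B0 by its definition. Telescoping gives
$$|x_n-\Phi_{n,m}(q)|\le\Lambda\Bigl(|x_m-q|+\sum_{k\ge m}|v_k|\Bigr),$$
which is small for large $m$ and suitable $q$.

(ii) Part (i) applies with $\Lambda=\prod(1+\gamma_n)$. If $x\in\mathcal X_0$ and $u=x+e$ with $e_n\to0$, then $u$ has the disturbance
$$v_n+e_{n+1}-e_n-D_n(u_n,x_n).$$
Its sum converges, so $u\in\mathcal X_0$. The choice $e_n=\sum_{k\ge n}v_k$ makes this disturbance absolutely summable. Hence $x$ is in the closure of $H_0$, and B0 holds.

Choose $m$ with $\sum_{n\ge m}\gamma_n\le1/2$. Then (7) holds, and $g_n$ is onto for $n\ge m$ by the contraction principle. Every member of $H_0$ therefore agrees eventually with some $h(\theta)$. So $x\in\mathcal X_0$ is a $\rho$-limit of trajectories $h(\theta_k)$. By (7), $\theta_k$ converges to some $\theta$, and $\rho(x,h(\theta))=0$. The converse follows from $h(\theta)\in\mathcal X_0$. ⋄

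Under the hypotheses of [22] the whole error sequence converges, so A6′ holds with $n_i=i$. The next lemma, which is known [19], identifies this condition.

**Lemma 2.** *Under A4′, the limit relation in A6′ with $n_i=i$ is equivalent to $\|w\|=0$.* ⋄

*Proof.* Let $\zeta=Lw$, and let $S(T)$ be the upper limit in A6′. For $n\le k\le m(n,T)$,
$$\zeta_{k+1}=\zeta_n\prod_{j=n}^k(1-a_j)+\sum_{j=n}^k\pi_ja_jw_{j+1},$$
where the weights $\pi_j\in[0,1]$ are nondecreasing in $j$. By partial summation, the last sum has modulus at most $2S(T)+o(1)$. For $k=m(n,T)$ and large $n$, the product is at most $e^{-T/2}$. Iterating over consecutive windows gives
$$\|w\|\le\frac{2S(T)}{1-e^{-T/2}}+2S(T),$$
which tends to zero if $S(T)/T\to0$. Conversely, if $\zeta_n\to0$, the identity $\sum_{j=n}^ka_jw_{j+1}=\zeta_{k+1}-\zeta_n+\sum_{j=n}^ka_j\zeta_j$ gives $S(T)=0$. ⋄

**Lemma 3.** *Assume B0, B1 and B2, and let $x\in\mathcal X$, $\|w\|=0$. At each level $j$ the list is nonempty and the number of truncations is finite. The final tube $(h,r)$ satisfies $\rho(x,h)<\delta_j$.* ⋄

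*Proof.* Take $\varepsilon$ from B2 for $x$ and $\delta_j/2$. Choose a rational $r$ with $0<2r\le\min(\varepsilon,\delta_j)$, and also $2r\le c$ if $p\ge2$. Choose $h^*\in H$ with $\rho(x,h^*)<r$. The premises of (4) for $(h^*,r)$ give $\rho(u,x)\le\varepsilon$. Hence $\rho(x',x)\le\delta_j/2$ and $\rho(x',h^*)<\delta_j$, so this tube is admissible.

Suppose that there are infinitely many truncations. Then this tube is selected at arbitrarily late times $m$, with $z_m=0$. Take $m$ so large that $|x_n-h_n^*|\le r$ for $n\ge m$. Put
$$\zeta=Lw,\qquad\eta=\sup_{n\ge m}|\zeta_n|,\qquad e_n=z_n-\zeta_n,$$
so that $|e_m|\le\eta$. As long as the tube is in use,
$$\tilde e:=\tilde z_{n+1}-\zeta_{n+1}=(1-a_n)e_n+a_n\Delta,\qquad\Delta=f_{n+1}(x_{n+1})-f_{n+1}(u_{n+1}).$$
The point $\xi=x_{n+1}$ competes in the minimization in (5). It produces the value
$$\tilde z_{n+1}-a_n\Delta=(1-a_n)e_n+\zeta_{n+1}. \tag{8}$$

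If $p=1$, the attainable values form an interval by continuity. Its point of least modulus, $\tilde z_{n+1}$, lies between $0$ and (8). Thus $\tilde e$ lies between $-\zeta_{n+1}$ and $(1-a_n)e_n$, and by induction $|\tilde e|\le\eta$.

If $p\ge2$, B1 gives $|\Delta|\le M$ with $M$ independent of $m$ and $n$. Minimality gives $|\tilde z_{n+1}|\le|\tilde z_{n+1}-a_n\Delta|$, that is, $2\langle\tilde z_{n+1},\Delta\rangle\le a_n|\Delta|^2$. Therefore
$$(1-a_n)^2|e_n|^2=|\tilde e-a_n\Delta|^2\ge|\tilde e|^2+2a_n\langle\zeta_{n+1},\Delta\rangle.$$
It follows that $|\tilde e|^2\le(1-a_n)|e_n|^2+2a_n\eta M$, and by induction $|\tilde e|^2\le\max(\eta^2,2\eta M)$.

Since $\eta\to0$ as $m\to\infty$, in both cases $|\tilde z_{n+1}|\le|\tilde e|+\eta\le r$ for all $n\ge m$ once $m$ is large. No further truncation occurs, a contradiction.

Now let $(h,r)$ be the final tube. From some time on, $|u_n-h_n|\le r$, $|z_n|\le r$, and $z_n$ obeys the recursion of $L(y-f(u))$. Hence
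$$\|f(x)-f(u)\|\le\|y-f(u)\|+\|w\|\le r,$$
and (4) with $x'=x$ gives $\rho(x,h)<\delta_j$. ⋄

Given sequences $w^1,w^2,\dots$ and times $n_1<n_2<\cdots$, their *splice* equals $w^k_n$ for $n_k<n\le n_{k+1}$, and $w^1_n$ for $n\le n_1$.

**Lemma 4.** *Let $\|w^k\|<\varepsilon_k$ with $\varepsilon_k\to0$. If each $n_k$ exceeds a threshold determined by the preceding times, the splice $w$ satisfies $\|w\|=0$.* ⋄

*Proof.* Require $|(Lw^k)_n|<\varepsilon_k$ for $n\ge n_k$. For $k\ge2$ require also $|(Lw)_{n_k}|<\varepsilon_{k-1}$. The latter holds for all large $n_k$, because $Lw-Lw^{k-1}$ decays to zero while $w$ follows $w^{k-1}$. On $[n_k,n_{k+1}]$, the modulus of $Lw-Lw^k$ does not increase. So $|(Lw)_n|\le\varepsilon_{k-1}+2\varepsilon_k$ there. ⋄

**Proof of Theorem 1.** Assume (a) and fix $j$. By Lemma 3, for all large $n$ the balls of levels $1,\dots,j$ contain $x_n$. The point produced by $P_n^j$ in (6) is then within $2\delta_j$ of $x_n$. The remaining projections are nonexpansive and fix $x_n$, so $|\hat x_n-x_n|\le2\delta_j$. Since $j$ is arbitrary, (b) follows. Clearly (b) implies (c).

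Assume (c), and suppose that B2 fails at $x$ and $\delta$. There are sequences $u^k$ and $x^k\in\mathcal X$ with
$$\rho(u^k,x)<1/k,\qquad\|f(x^k)-f(u^k)\|<1/k,\qquad\rho(x^k,x)>\delta. \tag{9}$$
We construct $u$ as a splice of the $u^k$, and $y$ as a splice of the $f(x^k)$, with common times. Each $n_k$ will exceed the threshold of Lemma 4 for $w^k=f(x^k)-f(u^k)$. It will also be so large that $|u_n^k-x_n|<1/k$ for $n>n_k$.

Suppose that $n_1,\dots,n_k$ are chosen. Continue the data by $f_n(x_n^k)$ for all $n>n_k$. These data are an observation of $x^k$ with noise that is eventually zero, so on them $\varphi_n-x_n^k\to0$. By (9), we can choose $n_{k+1}$ as large as required and such that
$$|\varphi_n(y_1,\dots,y_n)-x_n|>\delta\qquad\text{at } n=n_{k+1}.$$
Later changes of the data do not affect this inequality.

The resulting $u$ has $\rho(u,x)=0$, so $u\in\mathcal X$. By Lemma 4, $\|y-f(u)\|=0$. But $\varphi_n-u_n$ does not tend to zero, contrary to (c). ⋄

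**Remark 3.** The oscillation bound in B1 is not needed for the equivalence of (a) and (c). Replace $z_n$ by the set of all values reachable from $0$, with arbitrary choices of $\xi$ in the tube, without leaving $\{|z|\le r\}$. Truncate when this set is empty. In Lemma 3, the choices $\xi=x_{n+1}$ keep $|z_n|\le2\eta$, so the truncations stop. For the final tube, compactness of the balls and continuity of $f_n$ give one infinite sequence $u$ with $|z_n|\le r$. The rest is unchanged. ⋄

**Remark 4.** The theorem of [22] is worded to include mean square convergence, but its proof is pathwise, and no filter can achieve more under this noise condition alone. Take $f_n(x)=g_n(x)=x$ and any convergent filter. On the constant data $k$, its output exceeds $k/2$ at some time $n_k\ge k$. Let $x=0$ and, with probability $6/(\pi k)^2$, let $w_n=kI_{[n\le n_k]}$. Every noise path has $\|w\|=0$, yet $E\hat x_{n_k}^2\ge3/(2\pi^2)$. If the state is known to stay within a known distance of a known sequence, a last projection onto that ball does give mean square convergence, by bounded convergence. ⋄

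## 4 Nonlinear Filter for Uncorrelated Noise

The condition $\|w\|=0$ admits every vanishing sequence as noise, so it hides weak signals such as $f_n(x)=x/\sqrt n$. Such signals become usable when the noise is uncorrelated. Let $p=1$ and suppose that, for some unknown $C$,

$$E\Bigl(\sum c_nw_n\Bigr)^2\le C\sum c_n^2\qquad\text{for all finite real sequences } \{c_n\}. \tag{10}$$

This holds for uncorrelated noise with mean zero and bounded variance.

In this section, admissibility is defined by (4) with $\|f(u)-f(x')\|\le r$ replaced by $\sum|f_n(u_n)-f_n(x_n')|^2<\infty$. We keep (2) and (6), and replace (5) as follows.

For a tube $T=(h,r)$, let $I_n(T)$ be the compact interval $\{f_n(\xi):|\xi-h_n|\le r\}$. For another tube $T'$, take a closest pair $b_n\in I_n(T)$, $b_n'\in I_n(T')$, and put $c_n=b_n'-b_n$. Then

$$c_n(t-b_n)\le0\ \ \text{for } t\in I_n(T),\qquad c_n(t-b_n)\ge c_n^2\ \ \text{for } t\in I_n(T'). \tag{11}$$

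Tests based on closest pairs are standard; see [9]. Call $T'$ a *rival* of $T$ if $\sum c_n^2=\infty$.

For each tube $T$ with rivals, list them in advance so that each appears infinitely often. Cut the time axis into consecutive blocks. The $k$th block uses the $k$th rival and ends as soon as its sum of $c_n^2$ reaches $k^2$. In each block, starting from $R=z=0$ and with $0/0=0$, run

$$R_n=R_{n-1}+c_n^2,\qquad z_n=z_{n-1}+\frac{c_n}{R_n}(y_n-b_n-c_nz_{n-1}). \tag{12}$$

At the end of the block this gives $Z_k(T)=\sum c_n(y_n-b_n)/\sum c_n^2$, with sums over the block.

A level whose current tube is $T$ runs (12) on the blocks of $T$ that begin after $T$ was selected. It truncates, and moves to the next entry of its list, when $Z_k(T)>1/2$. A tube without rivals is never abandoned.

**Theorem 2.** *Let $p=1$, assume B0 and B1, and fix $\tau>0$. The following statements are equivalent.*

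*(a) The system satisfies Condition*

**B2′.** *For every $x\in\mathcal X$ and $\delta>0$ there is $\varepsilon>0$ such that, for every sequence $u$ and every $x'\in\mathcal X$,*
$$\rho(u,x)\le\varepsilon,\quad\sum_n|f_n(u_n)-f_n(x'_n)|^2<\infty\quad\Longrightarrow\quad\rho(x',x)\le\delta.$$

*(b) The lists are nonempty. For every noise satisfying (10), there is an event of probability one on which the filter (2), (12), (6) gives $\hat x_n-x_n\to0$ for all $x\in\mathcal X$.*

*(c) Some measurable functions $\varphi_n$ give $\varphi_n(y_1,\dots,y_n)-x_n\to0$ in probability for every $x\in\mathcal X$, when the $w_n$ are independent $N(0,\tau^2)$.* ⋄

**Remark 5.** B2 implies B2′, since square summable sequences tend to zero. The event in (b) does not depend on $x$, so the state may be random and depend on the noise. ⋄

**Proof of Theorem 2.** Assume (a). Let $N_k(T)=\sum c_nw_n/\sum c_n^2$, summed over the $k$th block of $T$. The blocks are nonrandom, so $EN_k(T)^2\le C/k^2$ by (10). There are countably many tubes. Hence, with probability one, $N_k(T)\to0$ for all tubes with rivals. We work on this event and fix $x\in\mathcal X$ and a level $j$.

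As in Lemma 3, there is an admissible tube $T^*=(h^*,r)$ with $\rho(x,h^*)<r$. Eventually $f_n(x_n)\in I_n(T^*)$. If $T^*$ has rivals, (11) gives $Z_k(T^*)\le N_k(T^*)<1/2$ for large $k$. So $T^*$ is never abandoned if it is selected late enough, and the number of truncations is finite.

Let $T=(h,r)$ be the final tube. No tube $T'=(h',r')$ with $\rho(x,h')<r'$ is a rival of $T$. Otherwise (11) would give $Z_k(T)\ge1+N_k(T)>1/2$ for infinitely many $k$.

Choose $h^k\in H$ with $\rho(x,h^k)<1/k$. Since $(h^k,1/k)$ is not a rival, there are sequences $u^k,x^k$ with
$$|u_n^k-h_n|\le r,\qquad|x_n^k-h_n^k|\le1/k,\qquad\sum_n|f_n(u_n^k)-f_n(x_n^k)|^2<\infty.$$
Take increasing times $n_k$ such that the tail of this series beyond $n_k$ is at most $2^{-k}$, and $|x_n-h_n^k|<1/k$ for $n>n_k$. The splices $u$ and $x'$ satisfy
$$\rho(u,h)\le r,\qquad\rho(x',x)=0,\qquad\sum_n|f_n(u_n)-f_n(x_n')|^2<\infty.$$
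By B0, $x'\in\mathcal X$. Admissibility gives $\rho(x,h)=\rho(x',h)<\delta_j$. The projection argument of Theorem 1 now proves (b), and (b) implies (c).

Assume (c), and suppose that B2′ fails at $x$ and $\delta$. There are $u^k$ and $x^k\in\mathcal X$ with $\rho(u^k,x)<1/k$, $\rho(x^k,x)>\delta$, and $f(u^k)-f(x^k)$ square summable. We splice the $u^k$ into $u$, taking each $n_k$ so large that
$$|u_n^k-x_n|<1/k\ \ (n>n_k),\qquad\sum_{n>n_k}|f_n(u_n^k)-f_n(x_n^k)|^2\le\tau^2/4.$$
Given $n_1,\dots,n_k$, let $\bar x$ equal $u$ up to time $n_k$ and $x^k$ afterwards. Then $\bar x\in\mathcal X$. By (c), we can choose $n=n_{k+1}$ as large as required and such that
$$|x_n^k-x_n|>\delta,\qquad\Pr\nolimits_{\bar x}\{|\varphi_n-x_n^k|\le\delta/2\}\ge3/4.$$
The laws $N(\mu,\tau^2I)$ and $N(\mu',\tau^2I)$ differ in total variation by at most $|\mu-\mu'|/(2\tau)$. So the laws of $(y_1,\dots,y_n)$ under $u$ and $\bar x$ differ by at most $1/4$. Hence
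$$\Pr\nolimits_u\{|\varphi_n-x_n|>\delta/2\}\ge1/2\qquad\text{at every } n=n_{k+1}.$$
Since $\rho(u,x)=0$ and $u\in\mathcal X$, this contradicts (c). ⋄

## 5 Explicit Conditions and Examples

We first put B2 and B2′ into simpler forms.

**Corollary 1.** *In the setting of Lemma 1(ii), let $\mathcal X=\mathcal X_0$ and $d=p=1$. Let the $f_n$ be continuous and either all nondecreasing or all nonincreasing. Then*
$$\text{B2}\iff\|f(h(\theta))-f(h(\theta'))\|>0\quad\text{for all }\theta\ne\theta',$$
$$\text{B2}'\iff\sum_n|f_n(h_n(\theta))-f_n(h_n(\theta'))|^2=\infty\quad\text{for all }\theta\ne\theta'.$$
*In particular, A2′ implies B2.* ⋄

*Proof.* For the forward implications take $u=x=h(\theta)$ and $x'=h(\theta')$.

For the converses, let the $f_n$ be nondecreasing. The maps $h_n$ are increasing, since $\gamma_n<1$ for $n\ge m$. Let $x,x'$ correspond to $\theta,\theta'$, with $\rho(x,x')>\delta$, and put $\eta=\delta/4$. By (7), $|\theta'-\theta|>2\eta$; say $\theta'>\theta$. If $\rho(u,x)<\eta/2$, then eventually $u_n\le h_n(\theta+\eta)$ and $x_n'\ge h_n(\theta+2\eta)$. Thus
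$$f_n(x_n')-f_n(u_n)\ge f_n(h_n(\theta+2\eta))-f_n(h_n(\theta+\eta))\ge0.$$
This lower bound does not depend on $u$ or $x'$, and $L$ preserves order. Together with the symmetric bound for $\theta'<\theta$, it gives both converses. The last assertion follows from (3) and (7). ⋄

**Corollary 2.** *Assume B0, and let $\mathcal X$ be compact for $\rho$. Then B2 holds if and only if $\|f(x)-f(x')\|>0$ for all $x,x'\in\mathcal X$ with $\rho(x,x')>0$. Likewise, B2′ holds if and only if $\sum|f_n(x_n)-f_n(x_n')|^2=\infty$ for all such pairs.* ⋄

*Proof.* For the forward implications take $u=x$. If B2 or B2′ fails, take $u^k,x^k$ as in the corresponding necessity proof. Pass to a subsequence with $\rho(x^k,x^\infty)\to0$ for some $x^\infty\in\mathcal X$. Splicing at sufficiently rapidly increasing times gives $u,x'\in\mathcal X$ with $\rho(u,x)=\rho(x',x^\infty)=0$, so $\rho(u,x')\ge\delta$. In the first case $\|f(u)-f(x')\|=0$ by Lemma 4. In the second, the times can be chosen to make $f(u)-f(x')$ square summable. ⋄

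Lemma 1(ii) with $\theta$ restricted to a compact set gives such a class. For scalar observations, the analogue of Wu's necessary condition [21] is then sufficient, with no smoothness or entropy assumption. This does not conflict with [15], because our pairs include vanishing perturbations of the state.

**Remark 6.** For general $f_n$, our necessity proofs in the setting of Lemma 1(ii) use disturbances with convergent sum, a wider class than A5. In two cases they need only disturbances that are eventually zero, and so apply under A5 itself.

* In the monotone case of Corollary 1, for both theorems, take $u^k=x=h(\theta)$ and $x^k=h(\theta')$.
* For Theorem 1, suppose that $\sup_n\sup_{|\xi-x_n|\le\varepsilon}|f_n(\xi)-f_n(x_n)|\to0$ as $\varepsilon\to0$, for every $x\in\mathcal X_0$. Then (9) gives $\|f(x^k)-f(x)\|\to0$. Replace $x$ and $x^k$ by the corresponding $h(\theta)$ and $h(\theta_k)$, and take $u^k=x$.

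For such equicontinuous systems, any condition that guarantees convergence for these states and noises implies B2, in any dimension and for any filter. ⋄

**Example 1.** Take the dynamics $g_n(x)=(1+2(-1)^{n+1}/n^2)x$ used in [22], and $f_n(x)=\beta_nx^3$ with $\beta_n\ge0$. Condition A1′ fails unless $\beta\equiv0$, and A2′ fails if $\inf\beta_n=0$. By Corollary 1, B2 holds exactly when $\|\beta\|>0$, and B2′ exactly when $\sum\beta_n^2=\infty$.

**Example 2.** Let $g_n(x)=x$ and $f_n=f$, so that $\mathcal X_0$ consists of the convergent sequences. If $x_n\to\theta$ and $x_n'\to\theta'$, then $\|f(u)-f(x')\|$ differs from $|f(\theta)-f(\theta')|$ by at most $\limsup|f(u_n)-f(\theta)|$. Hence B2 holds exactly when $f$ is a homeomorphism onto its image.

The spiral $f(x)=e^x(\cos x,\sin x)$ satisfies this condition. Yet $Gf$ has infinitely many zeros for every constant $G$. If the state is one zero and $\hat x_1$ is another, the noise-free recursion (2) never moves, and the truncation of [22] never acts.

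The map $f(x)=(x,x^3)/(1+x^4)$ is injective, but $f(x)\to f(0)$ as $|x|\to\infty$. No filter converges in the sense of Theorem 1, so compactness cannot be omitted from Corollary 2.

**Example 3.** Let $Q$ be a plane rotation through an angle that is not a multiple of $\pi$. Consider the range measurement
$$x_{n+1}=Qx_n+v_n,\qquad y_n=\beta_n|x_n-e|+w_n,$$
where $\sum|v_n|<\infty$, $|e|=1$, and $\beta_n>0$ is nonincreasing. Here A3 fails, and the observation has lower dimension than the state. The class of sequences for which $Q^{-n}x_n$ converges satisfies B0 and contains all solutions. We show that B2′ holds exactly when $\sum\beta_n^2=\infty$.

Necessity is clear, since the trajectories are bounded. For sufficiency, let $x,x'$ have limits $\theta,\theta'$ in this sense, and let $u$ satisfy the premises of B2′ with $\varepsilon\le1$. Put $\Delta_n=|u_n-e|-|x_n'-e|$. Then
$$\sum\beta_{n+2}^2(\Delta_n^2+\Delta_{n+1}^2+\Delta_{n+2}^2)<\infty,$$
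so the bracket tends to zero along a subsequence. With $e_i=Q^{-i}e$, we get $\bigl||\theta-e_i|-|\theta'-e_i|\bigr|\le2\varepsilon$ for three consecutive $i$. Comparing squared distances and subtracting gives
$$|\langle\theta-\theta',e_{i+1}-e_i\rangle|\le4(|\theta|+2)\varepsilon$$
for two consecutive $i$. These two vectors $e_{i+1}-e_i$ are a rotation of one fixed basis. So $|\theta-\theta'|\le K\varepsilon$, with $K$ depending only on $\theta$ and $Q$.

**Example 4.** Theorem 2 does not extend to $p=2$. Let $\mathcal X$ consist of the real sequences converging to a point of $[1,2]$, and let
$$f_n(x)=n^{-1/2}x(\cos nx,\sin nx).$$
Condition B2′ holds because $|f_n(u)-f_n(x')|\ge n^{-1/2}\bigl||u|-|x'|\bigr|$.

For $\theta\in\{1,2\}$, put $x_n=\pi(\lfloor n\theta/\pi\rfloor+\xi_n)/n$, where the $\xi_n$ are fair bits, independent of each other and of the noise. Then $x_n\to\theta$. The signal $\mu_n=f_n(x_n)$ satisfies $|\mu_n|=O(n^{-1/2})$ and $|E\mu_n|=O(n^{-3/2})$. With an independent copy $\mu_n'$, the likelihood ratio of $y_n$ against $N(0,\tau^2I)$ has second moment
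$$E\exp(\langle\mu_n,\mu_n'\rangle/\tau^2)=1+O(n^{-2}).$$
The law of the data is therefore absolutely continuous with respect to that of pure noise. Product measures with equivalent factors are either equivalent or singular [10], so the laws for $\theta=1$ and $\theta=2$ are equivalent. An estimator consistent on $\mathcal X$ would converge in probability to $1$ under the first and to $2$ under the second, which is impossible.

## 6 Conclusion

For state classes satisfying B0 and observation functions satisfying B1, the Lyapunov condition of [22] has been replaced by Condition B2, which is necessary for every filter and sufficient for the filter with switching truncations. For scalar observations in uncorrelated noise, Condition B2′ plays the same role. Convergence rates, an implementation with a fixed number of recursions, and the exact condition for vector observations in white noise are not settled here.
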